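\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}
\usepackage{enumitem}
\usepackage[square,numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bm}{\boldsymbol}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\xit}{\tilde{\bm\xi}}
\newcommand{\gammat}{\tilde{\bm\gamma}}

\title{A Short Proof of the Suboptimality Bound for Contextual Stochastic Optimization using Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Hanasusanto and Ho proved a finite-sample suboptimality bound for the Nadaraya-Watson approximation of a contextual stochastic optimization problem. We give a short, self-contained proof of their bound, with the same bandwidth and the same constants. The proof never estimates the error of the Nadaraya-Watson estimator. A poor decision can be selected only if a sum of independent variables with negative mean turns out nonnegative, and one application of Markov's inequality shows that this is unlikely. The argument needs only half of the covariate mass that the original proof requires in the kernel window. An example shows that a condition on this mass cannot be omitted.
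\end{abstract}

\section{Introduction}
A decision maker who sees covariates before acting should minimize the expected cost given those covariates. With a feasible set $\mathcal X\subseteq\RR^d$, uncertain parameters $\xit\in\RR^q$, and a fixed observed value $\bm\gamma$ of the covariates $\gammat\in\RR^p$, this leads to the problem
\begin{equation}\label{eq:true}
\min_{\bm x\in\mathcal X}\;\left\{\EE_{\bm\gamma}[\ell(\bm x,\xit)]:=\EE[\ell(\bm x,\xit)\,|\,\gammat=\bm\gamma]\right\}.
\end{equation}

Suppose that the distribution of $(\xit,\gammat)$ is known only through $n$ independent draws $(\bm\xi^i,\bm\gamma^i)$. The Nadaraya-Watson estimator~\cite{nadaraya,watson} with the spherical kernel averages the loss over the draws whose covariates lie in the \emph{window}, the ball of radius $h>0$ around $\bm\gamma$. Substituting it into~\eqref{eq:true} gives
\begin{equation}\tag{$\mathcal{NW}$}\label{eq:nw}
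\min_{\bm x\in\mathcal X}\;\frac{\sum_{i=1}^n K^i\,\ell(\bm x,\bm\xi^i)}{\sum_{i=1}^n K^i},
\qquad\text{where } K^i=\II(\|\bm\gamma^i-\bm\gamma\|\le h).
\end{equation}
As in~\cite{whh}, the objective is zero when the window contains no draw. The main result of Wang, Hanasusanto and Ho~\cite[Theorem~1]{whh} bounds the suboptimality in~\eqref{eq:true} of a solution of~\eqref{eq:nw}. Our purpose is to prove that result more simply.

\subsection{Related Work}
The proof in~\cite{whh} starts from the estimation error at a fixed decision. It splits this error into a bias and a deviation, treats the empty window separately, applies Hoeffding's inequality conditionally on the covariates, and averages over the binomial number of draws in the window. The resulting two-sided estimate is made uniform over $\mathcal X$ by a net and then converted into a suboptimality bound.

For a fixed decision, other finite-sample bounds on kernel estimators are given by Chen and Shah~\cite{chenshah}, Gjorgjevski~\cite{gjorgjevski}, and Fang et al.~\cite{fang}. The argument in~\cite{gjorgjevski}, for instance, applies Bernstein's inequality three times, once to the random denominator. Vapnik and Bottou~\cite{vapnik} study the minimization of locally weighted risks through uniform convergence. None of these results is used below.

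The closest precedent for our method is the analysis of sample-average approximation without covariates by Kleywegt, Shapiro and Homem-de-Mello~\cite{kleywegt}; see also Shapiro and Nemirovski~\cite{shapiro}. From it we take the idea of comparing each poor decision with an optimal one by a one-sided exponential bound on the difference of their losses. Replacing the losses in a neighborhood by a single one-sided envelope goes back to Wald~\cite{wald}, and our estimate of the exponential moment is the standard one behind Bernstein's inequality. What we add is the observation that, for~\eqref{eq:nw}, this comparison makes the whole analysis of the regression estimator unnecessary, at no cost in the constants.

\subsection{Contribution}
The paper makes two contributions.
\begin{enumerate}
\item We prove the suboptimality bound of~\cite{whh} from the first two moments of one bounded random variable. The proof needs no error decomposition, no Hoeffding inequality, no information on the number of draws in the window, no separate probability estimate for the empty window, and no uniform convergence bound.
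\item We halve the lower bound on the mass of the window that is used in~\cite{whh}, and show that the unspecified constant $\mathcal O(1)$ in their theorem can be taken to be $1$. We also show that a lower bound on the density over its support cannot by itself replace the bound on the mass.
\end{enumerate}

\noindent\textbf{Notation and terminology} Following~\cite{whh}, vectors are bold and a tilde marks a random variable. The norm $\|\cdot\|$ is Euclidean, $\II$ is the indicator function, and $[a]_+=\max\{a,0\}$. We write $c=\pi^{p/2}/\Gamma(p/2+1)$ for the volume of the unit ball in $\RR^p$, and $p_h=\PP(\|\gammat-\bm\gamma\|\le h)$ for the mass of the window.

\section{Finite Sample Suboptimality Bounds}
We work under the following conditions, in which $\underline f$, $L_x$ and $L_\gamma$ are positive constants.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item The set $\mathcal X$ has finite diameter $D$.\label{as1}
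\item At the bandwidth $h$ in use, $p_h\ge\frac12 c\underline f h^p$.\label{as2}
\item The loss $\ell(\bm x,\bm\xi)$ lies in $[0,1]$ and is $L_x$-Lipschitz in $\bm x$. For every $\bm x\in\mathcal X$, the map $\bm\gamma'\mapsto\EE_{\bm\gamma'}[\ell(\bm x,\xit)]$ is $L_\gamma$-Lipschitz.\label{as3}
\end{enumerate}
Conditions \ref{as1} and \ref{as3} are those of~\cite{whh}. The second condition there is worded as a lower bound $\underline f$ on the density of $\gammat$ over its support. It is introduced in order to bound the mass of balls, and it is used as the inequality $p_h\ge c\underline f h^p$, which implies \ref{as2}. That inequality follows from the density bound when the window lies inside the support, whereas \ref{as2} follows as soon as half of the window's volume does. If nothing is assumed about how the window meets the support, the statement in~\cite{whh} is false; see Example~\ref{ex:cusp}.

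For $\tau>0$, call a set \emph{separated} if its points are at pairwise distances greater than $4\tau$. Throughout, $N_\tau$ is any upper bound on the cardinality of the separated subsets of $\mathcal X$. Two choices are relevant.
\begin{itemize}
\item One may take the quantity $N_\tau=\mathcal O(1)(D/\tau)^d$ of~\cite{whh}, which is the cardinality of a $\tau$-net of $\mathcal X$. Indeed, two points of a separated set cannot lie within $\tau$ of the same net point.
\item One may take $N_\tau=\max\{1,(D/\tau)^d\}$. Indeed, if a separated set has $m\ge2$ points, then $D>4\tau$. The balls of radius $2\tau$ around these points are disjoint and lie in a ball of radius $D+2\tau$, so $m\le(1+D/(2\tau))^d\le(D/\tau)^d$.
\end{itemize}
With the first choice, the following bandwidth and bound are exactly those of~\cite[Theorem~1]{whh}.

\begin{theorem}\label{thm:main}
Let $\tau>0$ and $\delta\in(0,1)$, let $\bm x^\star$ solve~\eqref{eq:true}, and set
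\begin{equation}\label{eq:h}
h=\left(\frac{2L_\gamma^2nc\underline f}{p^2\log(2N_\tau/\delta)}\right)^{-\frac1{p+2}}.
\end{equation}
Under \ref{as1}--\ref{as3}, with probability at least $1-\delta$, every solution $\hat{\bm x}$ of~\eqref{eq:nw} satisfies
\begin{equation}\label{eq:main}
\EE_{\bm\gamma}[\ell(\hat{\bm x},\xit)]\le\EE_{\bm\gamma}[\ell(\bm x^\star,\xit)]
+2L_\gamma^{\frac p{p+2}}\frac{p+2}{(4p^p)^{\frac1{p+2}}}\left(\frac{2\log(2N_\tau/\delta)}{nc\underline f}\right)^{\frac1{p+2}}+4L_x\tau.
\end{equation}
\end{theorem}

The sample complexity in~\cite[Corollary~1]{whh} is a direct consequence.

\begin{corollary}\label{cor:n}
Let $\eta>0$ and $\tau=\eta/(8L_x)$. In the setting of Theorem~\ref{thm:main}, the suboptimality of $\hat{\bm x}$ is at most $\eta$ with probability at least $1-\delta$ whenever
\[
n\ge\frac{2^{2p+3}L_\gamma^p(p+2)^{p+2}\log(2N_\tau/\delta)}{p^p\eta^{p+2}c\underline f}.
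\]
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:n}]
The last term in~\eqref{eq:main} equals $\eta/2$. The condition on $n$ is a rearrangement of the statement that the preceding term is at most $\eta/2$.
\end{proof}

Theorem~\ref{thm:main} is a special case of the next bound, which holds for every bandwidth and every covariate distribution. The starting point is that the denominator in~\eqref{eq:nw} does not depend on $\bm x$. Hence every solution $\hat{\bm x}$ satisfies
\begin{equation}\label{eq:basic}
\sum_{i=1}^nK^i\left(\ell(\bm x^\star,\bm\xi^i)-\ell(\hat{\bm x},\bm\xi^i)\right)\ge0,
\end{equation}
which for an empty window reads $0\ge0$.

\begin{proposition}[Suboptimality at an Arbitrary Bandwidth]\label{prop:main}
Assume \ref{as1} and \ref{as3}, and let $h,\epsilon,\tau>0$. With probability at least $1-N_\tau\exp(-np_h\epsilon^2)$, no solution of~\eqref{eq:nw} belongs to the set of poor decisions
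\[
\mathcal B=\left\{\bm x\in\mathcal X:\ \EE_{\bm\gamma}[\ell(\bm x,\xit)]>\EE_{\bm\gamma}[\ell(\bm x^\star,\xit)]+2L_\gamma h+2\epsilon+4L_x\tau\right\}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We may assume $\epsilon\le1$, since otherwise $\mathcal B$ is empty. Fix a maximal separated subset $\mathcal Y$ of the deterministic set $\mathcal B$, so that $|\mathcal Y|\le N_\tau$. For $\bm y\in\mathcal Y$, define
\[
\tilde Z_{\bm y}=\II(\|\gammat-\bm\gamma\|\le h)\left(\ell(\bm x^\star,\xit)-\big[\ell(\bm y,\xit)-4L_x\tau\big]_+\right)\in[-1,1],
\]
and let $\tilde Z^1_{\bm y},\dots,\tilde Z^n_{\bm y}$ be the independent copies of it given by the data. If a solution $\hat{\bm x}$ lies in $\mathcal B$, then by maximality it is within $4\tau$ of some $\bm y\in\mathcal Y$. Thus $\ell(\hat{\bm x},\cdot)\ge[\ell(\bm y,\cdot)-4L_x\tau]_+$, and~\eqref{eq:basic} gives $\sum_i\tilde Z^i_{\bm y}\ge0$.

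Now fix $\bm y\in\mathcal Y$. For $\bm\gamma'$ in the window, we use in turn $[a]_+\ge a$, condition \ref{as3}, and $\bm y\in\mathcal B$ to get
\begin{align*}
\EE[\tilde Z_{\bm y}\,|\,\gammat=\bm\gamma']
&\le\EE_{\bm\gamma'}[\ell(\bm x^\star,\xit)-\ell(\bm y,\xit)]+4L_x\tau\\
&\le\EE_{\bm\gamma}[\ell(\bm x^\star,\xit)-\ell(\bm y,\xit)]+2L_\gamma h+4L_x\tau\;\le\;-2\epsilon.
\end{align*}
Since $\tilde Z_{\bm y}$ vanishes outside the window, $\EE[\tilde Z_{\bm y}]\le-2\epsilon p_h$ and $\EE[\tilde Z_{\bm y}^2]\le p_h$. Markov's inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$ then yield
\[
\PP\Big(\sum_{i=1}^n\tilde Z^i_{\bm y}\ge0\Big)
\le\big(\EE[e^{\epsilon\tilde Z_{\bm y}}]\big)^n
\le(1-2\epsilon^2p_h+\epsilon^2p_h)^n
\le\exp(-np_h\epsilon^2).
\]
Summing over $\bm y\in\mathcal Y$ proves the claim.
\end{proof}

It remains to insert the bandwidth.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
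Apply Proposition~\ref{prop:main} with $\epsilon=2L_\gamma h/p$. By \ref{as2} and~\eqref{eq:h},
\[
np_h\epsilon^2\ge\frac{2L_\gamma^2nc\underline f}{p^2}\,h^{p+2}=\log(2N_\tau/\delta),
\]
so the failure probability is at most $\delta/2$. By~\eqref{eq:h} again,
\[
2L_\gamma h+2\epsilon=\frac{2(p+2)}{p}L_\gamma h
=2L_\gamma^{\frac p{p+2}}\frac{p+2}{(4p^p)^{\frac1{p+2}}}\left(\frac{2\log(2N_\tau/\delta)}{nc\underline f}\right)^{\frac1{p+2}},
\]
so $\hat{\bm x}\notin\mathcal B$ is exactly~\eqref{eq:main}.
\end{proof}

The following example plays no role in the proof. It explains why \ref{as2} is stated in terms of the mass of the window.

\begin{example}\label{ex:cusp}
Let $p=2$ and $\bm\gamma=\bm 0$, and let $\gammat$ be uniform on the cusp $\{(s,t):0\le s\le1,\ 0\le t\le s^3\}$. Its density equals $\underline f=4$ on the support. The first coordinate has distribution function $s^4$, and $s\le\|(s,t)\|\le s\sqrt{1+s^4}$ on the cusp, so $p_h/h^4\to1$ as $h\to0$.

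Take $\mathcal X=[0,1]$ and $\ell(x,\xi)=|x-\xi|$, where $\tilde\xi$ is Bernoulli with mean $1/4$ and independent of $\gammat$. The true objective is $1/4+x/2$, and \ref{as3} holds with $L_x=1$ and any $L_\gamma>0$. Fix $\tau=1/16$, $\delta=1/20$ and any admissible $N_\tau$, and choose $L_\gamma$ so that~\eqref{eq:h} becomes $h=n^{-1/4}$. Then $np_h\to1$. The probability that exactly one draw falls in the window, and that this draw has $\xi^i=1$, is
\[
\tfrac14\,np_h(1-p_h)^{n-1}\longrightarrow\frac1{4e}>\delta.
\]
On this event the unique solution of~\eqref{eq:nw} is $\hat x=1$, whose suboptimality is $1/2$. The suboptimality allowed by~\eqref{eq:main} tends to $1/4$. Hence, for large $n$, the bound fails with probability greater than $\delta$, although the density is bounded below on its support.
\end{example}

\section{Concluding Remarks}
The Nadaraya-Watson estimator is a ratio of random sums, but which of two decisions it prefers depends only on the sign of a single sum. The mean and the second moment of each summand are both bounded by multiples of $p_h$. This is why the effective sample size $np_h$ appears without any count of the draws in the window.

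The proof of Proposition~\ref{prop:main} also applies to the weights $\mathcal K((\bm\gamma-\bm\gamma^i)/h)$ for any measurable kernel $\mathcal K:\RR^p\to[0,1]$ that vanishes outside the unit ball. One replaces $p_h$ by $\EE[\mathcal K((\bm\gamma-\gammat)/h)]$ and uses $\mathcal K^2\le\mathcal K$ to bound the second moment.

\begin{thebibliography}{99}
\bibitem{chenshah} G.~H. Chen and D.~Shah. Explaining the success of nearest neighbor methods in prediction. \emph{Foundations and Trends in Machine Learning}, 10(5--6):337--588, 2018. Also arXiv:2502.15900.

\bibitem{fang} L.~Fang, J.~Cheng, G.~A. Hanasusanto, and Y.~Wang. Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731, 2026.

\bibitem{gjorgjevski} M.~Gjorgjevski. The graphical Nadaraya-Watson estimator on latent position models. arXiv:2303.17229, 2023.

\bibitem{kleywegt} A.~J. Kleywegt, A.~Shapiro, and T.~Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. \emph{SIAM Journal on Optimization}, 12(2):479--502, 2002.

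\bibitem{nadaraya} E.~A. Nadaraya. On estimating regression. \emph{Theory of Probability and its Applications}, 9(1):141--142, 1964.

\bibitem{shapiro} A.~Shapiro and A.~Nemirovski. On complexity of stochastic programming problems. In \emph{Continuous Optimization}, pages 111--146. Springer, 2005.

\bibitem{vapnik} V.~N. Vapnik and L.~Bottou. Local algorithms for pattern recognition and dependencies estimation. \emph{Neural Computation}, 5(6):893--909, 1993.

\bibitem{wald} A.~Wald. Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, 20(4):595--601, 1949.

\bibitem{whh} Y.~Wang, G.~A. Hanasusanto, and C.~P. Ho. Generalization bounds for contextual stochastic optimization using kernel regression. arXiv:2407.10764, 2024.

\bibitem{watson} G.~S. Watson. Smooth regression analysis. \emph{Sankhy\=a, Series A}, 26(4):359--372, 1964.
\end{thebibliography}

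\end{document}
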